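# On exact shadow Hamiltonians for dissipative symplectic integration and the Polyak–Łojasiewicz inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure-preserving discretizations of dissipative Hamiltonian systems, among them the heavy ball method, are often described as exact solutions of a nearby system generated by a shadow Hamiltonian. This Hamiltonian is a formal power series in the step size, and the rigorous theory leaves an exponentially small remainder. In this paper we ask when the remainder can be removed. We consider constant damping, explicit integrators with small step size, and objectives that are polynomials or entire functions. We show that an exact analytic shadow Hamiltonian exists on a potential well if and only if the objective satisfies the Polyak–Łojasiewicz inequality there. The formal series nevertheless diverges almost everywhere for every nonquadratic polynomial with a nondegenerate minimum. Near such a minimum it is Borel summable above critical damping, up to countably many exceptions, and for the heavy ball method on a generic polynomial it is not Borel summable below. The arguments combine backward error analysis with the continuation of trajectories to complex time.

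## 1 Introduction

Momentum methods in optimization can be obtained by discretizing damped mechanical systems. França, Jordan and Vidal [1] developed this idea through *presymplectic integrators*, which preserve the geometry of a time-dependent Hamiltonian system. Their simplest examples reduce, for constant damping, to Polyak's heavy ball method [2]. The good behavior of these integrators is attributed in [1] to a *shadow Hamiltonian*, a perturbation of the original one whose trajectories pass through the iterates. Related modified equations and energies appear in [3, 4, 5].

The shadow Hamiltonian comes from backward error analysis [6, 7, 8] and is a formal series. Truncating it optimally reproduces one step of size $h$ up to an error $O(e^{-h_0/h})$. This error can be absorbed into a forcing term of period $h$ [9, 10], but the resulting equation still contains the time grid. For conservative systems the error has real effects, such as the splitting of separatrices [9], and few diffeomorphisms are flows [11]. Damping, however, removes the recurrence behind these effects. This suggests a question:

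> *For which objectives is a dissipative symplectic integrator exactly the flow of a shadow Hamiltonian?*

The existence of such a Hamiltonian does not require the series to converge, so there is a second question:

> *When an exact shadow Hamiltonian exists, can it be recovered from the formal series?*

The answer to the first is a familiar condition from optimization: the Polyak–Łojasiewicz (PL) inequality [12], the standard hypothesis for linear convergence. The answer to the second depends on whether the minimum is overdamped.

Several classical ideas enter the proofs. The local embedding of a single contraction in a flow, under nonresonance conditions, is well understood [13, 14], and limits like our formula (4.4) go back to Szekeres [15]. We need a version that is uniform in $h$, allows manifolds of minima, and retains the Hamiltonian structure. Our treatment of saddles adapts Ushiki's use of Liouville's theorem [16]. Szekeres and Baker [17, 18] proved that a nonlinear entire function of one variable does not embed in an analytic flow near a fixed point of multiplier one. We obtain an obstruction of this kind in any dimension, at critical points that need not be isolated. The Borel summability of formal generators of one-dimensional germs is due to Écalle [19]. To our knowledge, neither the characterization by the PL inequality nor the threshold at critical damping has appeared before.

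Section 2 states the results, and Section 3 collects preliminary facts. In Section 4 we construct the exact shadow Hamiltonian. In Section 5 we identify the two obstructions and complete the characterization. Section 6 concerns the formal series, and Section 7 lists open problems.

## 2 Overview of the implications to backward error analysis

Let $f:\mathbb R^n\to\mathbb R$ be real analytic, let $\gamma>0$, and consider

$$H=\tfrac12e^{-\gamma t}|p|^2+e^{\gamma t}f(q).\tag{2.1}$$

Put $v=e^{-\gamma t}p$ and $x=(q,v)$. Then $H=e^{\gamma t}E$ with $E=\frac12|v|^2+f(q)$, and the motion is autonomous:

$$\dot x=X(x)\equiv\big(v,\,-\nabla f(q)-\gamma v\big).\tag{2.2}$$

We write $\varphi^Y_t$ for the flow of a vector field $Y$. An *equilibrium* always means a zero of $X$.

We consider integrators of the form

$$
\begin{aligned}
Q_i&=q+hc_iv-h^2\sum_{j=1}^s a_{ij}\nabla f(Q_j)\qquad(i=0,\dots,s),\\
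\phi_h(q,v)&=\Big(Q_0,\ (1-hb_0)v-h\sum_{j=1}^s b_j\nabla f(Q_j)\Big).
\end{aligned}\tag{2.3}
$$

The coefficients are real analytic functions of $h$, with $c_0=1$, $b_0=\gamma$ and $\sum_{j\ge1}b_j=1$ at $h=0$. The method thus has some order $r\ge1$. It is *explicit* if $a_{ij}=0$ for $j\ge i\ge1$. It is *presymplectic* if each step preserves $dp\wedge dq$, that is,

$$\phi_h^*\omega=e^{-\gamma h}\omega,\qquad\omega\equiv dv\wedge dq.$$

This class contains the partitioned Runge–Kutta and splitting methods for (2.1), as well as Nesterov's method with constant momentum. The presymplectic Euler and leapfrog methods of [1] both give the heavy ball recursion

$$q_{\ell+1}=q_\ell+\beta(q_\ell-q_{\ell-1})-\tau\nabla f(q_\ell),\qquad\beta=e^{-\gamma h},\tag{2.4}$$

with $\tau=h^2$ and $\tau=h^2(1+\beta)/2$, respectively.

The *shadow series* $\sum_j h^jX_j$ is defined by requiring, for every $k$,

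$$\phi_h=\varphi_h^{Z_k}+O(h^{k+1}),\qquad Z_k\equiv\sum_{j<k}h^jX_j.\tag{2.5}$$

In particular $Z_r=X$. No term of this series depends on time, and we ask the same of its sum.

**Definition 2.1.** Fix $h>0$. A vector field $Y$, defined near a set $K$, is an *exact shadow field on $K$* if:

1. $\varphi^Y_h(x)$ exists and equals $\phi_h(x)$ for every $x\in K$;
2. at each equilibrium $a\in K$ we have $Y(a)=0$, and the eigenvalues of $hDY(a)$ lie in the strip $|\operatorname{Im}z|<\pi$.

If $Y=(\partial_v\tilde E,\,-\partial_q\tilde E-\gamma v)$, we call $\tilde H=e^{\gamma t}\tilde E(q,e^{-\gamma t}p)$ an *exact shadow Hamiltonian*.

The second condition excludes aliasing, that is, extra rotations that are invisible on the time grid. When $\tilde H$ exists, its flow from any time $t$ to $t+h$ is the integrator, with no remainder.

A *well* is a compact connected component $D$ of a set $\{f\le E_0\}$, such that $\nabla f\ne0$ on $D\cap\{f=E_0\}$. Its phase space is

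$$K=\{(q,v):q\in D,\ E(q,v)\le E_0\},$$

a compact connected manifold with boundary. The PL inequality holds on $D$ if, for some $\mu>0$,

$$|\nabla f(q)|^2\ge2\mu\big(f(q)-\min\nolimits_Df\big)\qquad(q\in D).\tag{2.6}$$

We call $f$ *entire* if it extends holomorphically to $\mathbb C^n$. Our main result is the following.

**Theorem 2.2.** *Let $f$ be entire, let $D$ be a well, and let the method be explicit. There is $h_*>0$ such that, for each $0<h<h_*$, the following are equivalent:*

*(i) $\phi_h$ has a real analytic exact shadow field on $K$;*

*(ii) $f$ satisfies the PL inequality on $D$.*

*When they hold, the field is unique on $K$. It equals $X+O(h^r)$ and differs from a truncation of the shadow series by $O(e^{-h_0/h})$, for some $h_0>0$. For a presymplectic method it comes from an exact shadow Hamiltonian with $\tilde E=E+O(h^r)$.*

*These consequences of (ii) also hold for real analytic $f$ and for implicit methods. If all critical points in $D$ are nondegenerate, the equivalence remains true with $C^\infty$ in place of real analytic in (i).*

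For example, the presymplectic leapfrog has an exact analytic shadow Hamiltonian for $f=q^2+q^4$, at any positive damping. It has none for $f=q^4$, and none for $f=(q^2-1)^2$ on a well containing both minima.

We next turn to the series. We call it *Borel summable near $a$* if there are $\rho>0$, a complex ball $B$ around $a$, and a function $Y(h,x)$, holomorphic for $\operatorname{Re}(1/h)>\rho$ and $x\in B$, such that

$$|Y-Z_k|\le C^{k+1}k!\,|h|^k\qquad(k\ge0).\tag{2.7}$$

By the Nevanlinna–Sokal theorem [20], these bounds determine $Y$ uniquely, and $Y$ is the Laplace transform of the Borel transform of the series.

**Theorem 2.3.** *Let $q^\star$ be a nondegenerate local minimum of $f$, let $a=(q^\star,0)$, and let $L^\star$ be the largest eigenvalue of $\nabla^2f(q^\star)$.*

*(a) If $f$ is a polynomial of degree at least three and the method is explicit, the shadow series has radius of convergence zero at almost every $x\in\mathbb R^{2n}$.*

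*(b) For all but countably many $\gamma>2\sqrt{L^\star}$, the series is Borel summable near $a$, and its sum is the exact shadow field.*

*(c) Let $f$ be a polynomial of degree at least three whose top-degree part has no critical point in $\mathbb C^n\setminus\{0\}$. If $\gamma<2\sqrt{L^\star}$, the series of the presymplectic Euler and leapfrog methods are not Borel summable near $a$.*

The hypothesis on the top-degree part is generic, and is automatic when $n=1$.

## 3 Modified equations and critical points

### 3.1 Properties of the integrators

In (2.3) write $\nabla f(Q_j)=\nabla f(q)+\mathsf H_j(Q_j-q)$, where $\mathsf H_j$ is an averaged Hessian. The stage equations become a linear system for the differences $Q_j-q$. Its matrix is $I+O(h^2)$ and its right-hand side is linear in $X(x)$. Hence, on a complex neighborhood of any real compact set and for small complex $h$,

$$\phi_h(x)=x+hM(h,x)X(x),\qquad M\text{ holomorphic},\quad M(0,x)=I.\tag{3.1}$$

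Thus $\phi_h$ fixes every real or complex equilibrium. By induction from (2.5), every $X_j$ vanishes there.

We use three further facts. First, an explicit method is an entire map when $f$ is entire. Second, since the coefficients are scalars, $D\phi_h(a)$ at an equilibrium preserves the plane spanned by $(u,0)$ and $(0,u)$ for each eigenvector $u$ of the Hessian. Third, a matrix with spectrum in $|\operatorname{Im}z|<\pi$ is the principal logarithm of its exponential. Every exact shadow field therefore satisfies

$$hDY(a)=\log D\phi_h(a)=O(h).\tag{3.2}$$

**Theorem 3.1** (see [6, 7]). *Every compact subset of $\mathbb R^{2n}$ has a complex neighborhood $W$, and a constant $C_0$, such that on $W$*

$$|X_j|\le C_0^{j+1}j!,\qquad|\phi_h-\varphi_h^{Z_k}|\le|h|\,\delta_k,\qquad\delta_k\equiv C_0^{k+1}k!\,|h|^k,\tag{3.3}$$

*for all $j\geq0$ and $1\le k\le1/(3C_0|h|)$.*

After shrinking $W$ and enlarging $C_0$, the second bound follows from the first by the Schwarz lemma in $h$, so it also holds for complex $h$. The fields $Z_k$ in this range are uniformly bounded, and the largest admissible $k$ gives $\delta_k=O(e^{-h_0/|h|})$.

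We also recall Poincaré's invariant curves.

**Theorem 3.2** (see [21]). *Let $\phi$ be holomorphic near a fixed point $a$, and let $D\phi(a)\mathbf u=\lambda\mathbf u$ with $\mathbf u\neq0$ and $|\lambda|>1$. If no $\lambda^j$ with $j\ge2$ is an eigenvalue, there is a unique holomorphic germ $\psi(\zeta)=a+\zeta\mathbf u+\cdots$ such that $\phi(\psi(\zeta))=\psi(\lambda\zeta)$.*

*Likewise, let $Y$ be holomorphic, $Y(a)=0$, and $DY(a)\mathbf u=\Lambda\mathbf u$. If no $j\Lambda$ with $j\ge2$ is an eigenvalue, there is such a germ with $Y(\psi(\zeta))=\Lambda\zeta\psi'(\zeta)$.*

### 3.2 Critical points and the PL inequality

Consider a critical point with positive semidefinite Hessian, placed at the origin. Split $q=(y,z)$ along the kernel and range of the Hessian. Solve $\partial_zf=0$ for $z=\bar z(y)=O(|y|^2)$, and define the *reduced objective*

$$g(y)=f(y,\bar z(y))-f(0)=O(|y|^3).$$

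The point is a *Morse–Bott minimum* if $g\equiv0$. This includes nondegenerate minima.

In the coordinates $y$ and $w=(z-\bar z(y),v)$, system (2.2) reads

$$
\begin{aligned}
\dot y&=A_1w+C_1\nabla g(y)+O\big(|w|(|y|+|w|)\big),\\
\dot w&=A_2w+C_2\nabla g(y)+O\big(|w|(|y|+|w|)\big).
\end{aligned}\tag{3.4}
$$

Here $A_1w=v_y$, $C_1=0$, and $C_2$ is minus the inclusion into the $v_y$ component. Each eigenvalue of $A_2$ is either $-\gamma$ or a root of $\Lambda^2+\gamma\Lambda+\mu_j=0$, with $\mu_j$ a positive eigenvalue of the Hessian. Thus $A_2$ is Hurwitz, and

$$C_1-A_1A_2^{-1}C_2=-\gamma^{-1}I.\tag{3.5}$$

The following relation is known in local form [22]; we include the short proof.

**Lemma 3.3.** *The PL inequality holds on a well $D$ if and only if every critical point in $D$ is a Morse–Bott minimum. In that case the critical points form a compact connected manifold.*

*Proof.* Under (2.6), every critical point is a minimum, and $|\nabla g|^2\ge2\mu g\ge0$. If $g$ vanished to finite order $d\ge3$, this would force $2d-2\le d$. Hence $g\equiv0$.

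Conversely, near a Morse–Bott minimum both $f-f(0)$ and $|\nabla f|^2$ are comparable to $|z-\bar z(y)|^2$. The critical set is then a compact manifold, and each of its components attracts a neighborhood under the gradient flow. Their basins are disjoint, relatively open, and cover the connected set $D$. So there is only one component, and (2.6) follows by compactness. ∎

Finally, numerical orbits that start near equilibria remain in the well.

**Lemma 3.4.** *There are a function $V$, equal to $E$ at equilibria, an open set $\mathcal N\subset K$ containing all equilibria in $K$, and $c>0$ such that, for small $h$,*

$$\phi_h(\mathcal N)\subset\mathcal N,\qquad V\circ\phi_h\le V-ch|X|^2\quad\text{on }\mathcal N.$$

*In particular, every limit point of an orbit in $\mathcal N$ is an equilibrium.*

*Proof.* Let $V=E+\epsilon\langle\nabla f,v\rangle$. For small $\epsilon>0$, along (2.2) we have

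$$\dot V=-\gamma|v|^2+\epsilon\big(\langle\nabla^2f\,v,v\rangle-|\nabla f|^2-\gamma\langle\nabla f,v\rangle\big)\le-2c|X|^2$$

on $K$. Since $\nabla V=O(|X|)$, equation (3.1) gives $V\circ\phi_h-V=h\dot V+O(h^2|X|^2)$. This proves the inequality.

Choose $\eta>0$ so that all critical values in $D$ are at most $E_0-3\eta$, and take $\epsilon$ small enough that $|V-E|\le\eta$ on $K$. The set $\mathcal N=\{x\in K:V<E_0-2\eta\}$ is at positive distance from $\partial K$. For small $h$ it is mapped into $K$, and hence into itself. ∎

## 4 Constructing the shadow Hamiltonian

At an equilibrium, the logarithm of the integrator can be computed to any fixed order in $x$ by linear algebra. We transport this finite amount of information backward along numerical orbits. The resulting statement applies to any basin of attraction of Morse–Bott minima.

**Theorem 4.1.** *Let $S$ be a compact connected component of the set of equilibria, consisting of Morse–Bott minima. Let $U\supset S$ be open and forward invariant under (2.2), with compact closure contained in the basin of $S$. For any method (2.3) and all small $h>0$:*

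1. *There is an exact shadow field $Y$ on $\overline U$, holomorphic on a complex neighborhood $W_0$ independent of $h$. On $W_0$, for every $k$ allowed in Theorem 3.1,*
$$|Y-Z_k|\le C\delta_k.\tag{4.1}$$
2. *Every $C^\infty$ exact shadow field on a neighborhood of $S$ agrees with $Y$ near $S$.*
3. *If the method is presymplectic, $Y$ comes from an exact shadow Hamiltonian on $U$, with $\tilde E=E+O(h^r)$.*

*Proof.* We write $\phi=\phi_h$ and $x_\ell=\phi^\ell(x)$. Constants do not depend on $h$ or $k$. Let $W$ be given by Theorem 3.1 for $\overline U$. Note that $U$ is connected, since each of its points flows to $S$.

*Step 1: uniform attraction.* Near a point of $S$, use (3.4) with $g=0$. By (3.1), one step satisfies

$$|y^+-y|\le Ch|w|,\qquad w^+=(I+hA_2)w+O\big(h|w|(h+|y|+|w|)\big).$$

In a suitable Hermitian norm, $|w^+|\le e^{-\kappa h}|w|$ on a small complex ball, for some $\kappa>0$. The remaining length of an orbit is then at most $C|w|$. Orbits starting close to the center therefore stay close to it, and converge exponentially to a point of $\{w=0\}$.

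The exact flow carries $\overline U$ into any given neighborhood of $S$ in a fixed time, and the method converges on bounded time intervals. Hence there are a complex neighborhood $W_0$ of $\overline U$ and a compact set $W_1\subset W$ such that

$$x_\ell\in W_1,\qquad|x_\ell-a(x)|\le Ce^{-\kappa h\ell}\qquad(x\in W_0).\tag{4.2}$$

The limit $a(x)$ is a complex equilibrium. It is holomorphic in $x$, and $a\circ\phi=a$.

Choose $L$ with $\|D\phi-I\|\le Lh/2$ on $W_1$. Then $D\phi$ and its inverse have norm at most $e^{Lh}$. Fix an integer $N\ge1$ such that

$$\kappa'\equiv(N+1)\kappa>2L+\gamma.$$

*Step 2: the logarithm on jets.* Let $a\in W_1$ be an equilibrium. Composition with $\phi$ defines an automorphism $T_a=I+O(h)$ of the algebra of $N$-jets of functions at $a$. Up to translation, this is one fixed finite-dimensional algebra. Its automorphisms form a Lie group whose Lie algebra consists of the derivations. For small $h$, therefore,

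$$\log T_a=hP_a,$$

where $P_a$ is a polynomial vector field of degree at most $N$ that vanishes at $a$. Its coefficients are holomorphic functions of the Taylor coefficients of $\phi$ at $a$.

The maps $\varphi_h^{P_a}$ and $\phi$ have the same $N$-jet at $a$. Since $T_a$ commutes with its logarithm, $P_a\circ\phi-D\phi\,P_a$ has zero $N$-jet there.

Let $Z=Z_k$ and $\delta=\delta_k$, and let $j_aZ$ be the Taylor polynomial of $Z$ of degree $N$. By (3.3) and Cauchy's estimates, $T_a-\exp(h\,j_aZ)=O(h\delta)$. The logarithm is Lipschitz near $I$, so $P_a-j_aZ=O(\delta)$. Put

$$Z^a=Z+(P_a-j_aZ),\qquad R_a=Z^a\circ\phi-D\phi\,Z^a.$$

On a fixed neighborhood of $W_1$ we have $R_a=O(h\delta)$. For the part coming from $Z$, this follows from (3.3), because $Z$ is invariant under its own flow. For the other part, it follows from $\phi=\mathrm{id}+O(h)$. Moreover $Z^a$ and $P_a$ have the same $N$-jet, so $R_a$ has zero $N$-jet at $a$. The Schwarz lemma gives

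$$|R_a(x)|\le Ch\delta\,|x-a|^{N+1}\qquad(x\in W_1).\tag{4.3}$$

*Step 3: the field.* For $x\in W_0$ and $a=a(x)$, let $Y_\ell(x)=[D\phi^\ell(x)]^{-1}Z^a(x_\ell)$. By (4.2) and (4.3),

$$Y_{\ell+1}(x)-Y_\ell(x)=[D\phi^{\ell+1}(x)]^{-1}R_a(x_\ell)=O\big(h\delta\,e^{-(\kappa'-L)h\ell}\big).$$

Thus $Y_\ell$ converges uniformly to a holomorphic field $Y$, real at real points, and summing gives (4.1). Replacing $Z^a$ by $P_a$ does not change the limit, so

$$Y(x)=\lim_{\ell\to\infty}[D\phi^\ell(x)]^{-1}P_{a(x)}(x_\ell).\tag{4.4}$$

In particular $Y$ does not depend on $k$, it vanishes on $S$, and $Y\circ\phi=D\phi\,Y$. By Cauchy's estimates $DY$ is bounded on $S$ uniformly in $h$, which gives condition 2 of Definition 2.1.

*Step 4: exactness.* Fix a small ball $B$ around a point of $S$, whose orbits remain in a compact convex subset of $W_0$. Summing the series of Step 3 from the starting point $x_\ell$ gives

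$$|Y(x_\ell)-P_{a(x)}(x_\ell)|\le Ce^{-\kappa'h\ell}\qquad(x\in B).\tag{4.5}$$

Also $Da(x)Y(x)=Da(x_\ell)Y(x_\ell)\to0$. Hence $a$ is constant along trajectories of $Y$ in $B$.

Take $x$ so close to the center that $\phi(x)$ and $x(t)=\varphi_t^Y(x)$, $0\le t\le h$, lie in $B$. The curve $\phi^\ell(x(t))$ is the trajectory of $Y$ through $x_\ell$. By (4.5), it solves the equation of $P_{a(x)}$ up to an error $O(e^{-\kappa'h\ell})$. Gronwall's inequality and Step 2 give

$$\phi^\ell(x(h))=\varphi_h^{P_{a(x)}}(x_\ell)+O(e^{-\kappa'h\ell})=\phi^\ell(\phi(x))+O(e^{-\kappa'h\ell}).$$

On the convex set, $\phi$ multiplies distances by at least $e^{-Lh}$. Thus $|x(h)-\phi(x)|\le Ce^{(L-\kappa')h\ell}$ for every $\ell$, and $x(h)=\phi(x)$.

Since $Y$ is uniformly bounded on $W_0$, the map $\varphi_h^Y$ is defined and analytic near $\overline U$. By the identity theorem it equals $\phi$ on $\overline U$.

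*Step 5: uniqueness.* Let $Y'$ be a smooth exact shadow field near $S$, and let $a\in S$. The derivation $hY'$ of the $N$-jets at $a$ has exponential $T_a$. Its eigenvalues are sums of at most $N$ eigenvalues of $hDY'(a)$, so they are $O(h)$ by (3.2). It therefore equals $\log T_a$, which means that $Y'-P_a=O(|x-a|^{N+1})$. Letting $\ell\to\infty$ in

$$Y'(x)=[D\phi^\ell(x)]^{-1}Y'(x_\ell)$$

and comparing with (4.4), we obtain $Y'=Y$ near $S$.

*Step 6: the Hamiltonian.* Suppose that $\phi^*\omega=e^{-\gamma h}\omega$, and set $\sigma=\mathcal L_Y\omega+\gamma\omega$.

On $N$-jets of 2-forms at $a\in S$, the operator $G=\mathcal L_Y+\gamma$ is uniformly bounded and satisfies $e^{hG}\omega=\omega$. Since $e^{hG}-I=(I+O(h))\,hG$, we get $G\omega=0$. Thus $\sigma=O(|x-a|^{N+1})$. We also have $\phi^*\sigma=e^{-\gamma h}\sigma$, so near $S$

$$|\sigma(x)|\le Ce^{(\gamma+2L-\kappa')h\ell}\longrightarrow0.$$

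By analyticity $\sigma=0$ on $U$. Cartan's formula then shows that $i_Y\omega+\gamma\,v\cdot dq$ is closed. This form vanishes on $S$, and every loop in $U$ can be deformed into $S$ by the flow of $X$ followed by a tubular retraction. The form therefore equals $-d\tilde E$ for some $\tilde E$, which is the required expression for $Y$.

Normalize $\tilde E=E$ on $S$. By (4.1) with $k=r$,

$$d(\tilde E-E)=-i_{Y-X}\,\omega=O(h^r).$$

Integrating along trajectories of $X$, whose lengths are uniformly bounded, completes the proof. ∎

## 5 Obstructions to exactness

In this section $f$ is entire and the method is explicit. Both obstructions rest on the same observation. A trajectory of an exact shadow field satisfies

$$x(t+h)=\phi_h(x(t)).\tag{5.1}$$

Since $\phi_h$ is entire, this relation continues the trajectory to the right in complex time without singularities, even where it leaves the domain of the field.

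### 5.1 Degenerate case

Near a degenerate critical point, the slow motion has a singularity in complex time. We surround it by two paths along which the fast motion remains stable.

**Proposition 5.1.** *Let $a$ be an equilibrium with positive semidefinite Hessian and $g\not\equiv0$. For all small $h$, there is no real analytic exact shadow field on any neighborhood of $a$.*

*Proof.* Suppose that $Y$ is one, and extend it to a complex ball, whose radius may depend on $h$. Then

$$\phi_h(x)-x=\Big(\int_0^hD\varphi_t^Y(x)\,dt\Big)Y(x).$$

By (3.1) and (3.2), it follows that $Y=\mathsf BX$ near $a$, with $\mathsf B$ holomorphic and $\mathsf B(a)=I+O(h)$.

Let $g_d$ be the lowest-degree part of $g$, so that $d\ge3$. Then $Y$ has the form (3.4), with $\nabla g$ replaced by $\nabla g_d$, the four matrices changed by $O(h)$, and an additional remainder $O(|y|^d)$. We keep the same names for the changed matrices. Below, $O_h$ indicates a constant that may depend on $h$ and $Y$.

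Rescale by $y=\varepsilon\xi$, $w=\varepsilon^{d-1}\chi$ and $t=s/\nu$, where $\nu=\varepsilon^{d-2}\leq\varepsilon$. On bounded sets,

$$
\begin{aligned}
\xi'&=A_1\chi+C_1\nabla g_d(\xi)+O_h(\varepsilon),\\
\nu\chi'&=A_2\chi+C_2\nabla g_d(\xi)+O_h(\varepsilon).
\end{aligned}\tag{5.2}
$$

Using (3.5), we obtain

$$\big(\xi-\nu A_1A_2^{-1}\chi\big)'=-\big(\gamma^{-1}I+O(h)\big)\nabla g_d(\xi)+O_h(\varepsilon).\tag{5.3}$$

Let $u$ maximize $|g_d|$ on the real unit sphere, so that $\nabla g_d(u)=d\,g_d(u)\,u\ne0$. The model equation $\xi'=-\gamma^{-1}\nabla g_d(\xi)$ has the complex solution

$$\xi_0(s)=(cs)^{-1/(d-2)}u,\qquad c=d(d-2)\,g_d(u)/\gamma.$$

Since $A_2$ is Hurwitz, there are $\theta\in(0,\pi/4)$ and $C,\kappa>0$, independent of small $h$, such that

$$\|e^{zA_2}\|\le Ce^{-\kappa|z|}\qquad(|\arg z|\le\theta).\tag{5.4}$$

Consider the broken lines $\Gamma_\pm$ from $-1$ through $\pm i\tan\theta$ to $1$. They bound a rhombus around the origin. Fix a branch of $\xi_0$ at $-1$ and continue it along each line. Solve (5.2) along each line from the same initial data, $\xi(-1)=\xi_0(-1)$ and $\chi(-1)=0$.

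If $s'$ precedes $s$ on $\Gamma_\pm$, then $|\arg(s-s')|\le\theta$, and $|s-s'|$ is at least $\cos\theta$ times the arclength between them. Suppose that $|\xi-\xi_0|\le1$ and $|\chi|\le R$ up to some point. For small $\varepsilon$, variation of constants and (5.4) give $|\chi|\le C'$, with $C'$ independent of $R$. Take $R>C'$. Gronwall's inequality applied to (5.3) then gives

$$\xi-\xi_0=O(h)+O_h(\varepsilon).\tag{5.5}$$

Taking first $h$ and then $\varepsilon$ small, neither assumed bound is attained. Both solutions therefore exist on the whole of $\Gamma_\pm$ and satisfy (5.5).

We now return to the time $t$. Let $\Gamma$ be the union of the two left edges of the rescaled rhombus, slightly prolonged and without endpoints. It meets each horizontal line at most once. Along $\Gamma$ the solution stays within $O(\varepsilon)$ of $a$. Hence $x(t_0+t')=\varphi_{t'}^Y(x(t_0))$ extends it holomorphically to the open set $\Gamma+(-h,h)$, where it satisfies (5.1).

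Applying the entire maps $\phi_h^\ell$ extends it further to $\Gamma+(-h,\infty)$. This set contains the closed rhombus. By uniqueness of analytic continuation, the extension agrees with our two solutions along the whole boundary.

Since $y$ is a linear coordinate, $\langle u,\xi(s)\rangle$ is holomorphic on the rhombus, the pairing being bilinear. Cauchy's theorem and (5.5) give

$$0=\oint\langle u,\xi(s)\rangle^{d-2}\,ds=\frac{2\pi i}{c}+O(h)+O_h(\varepsilon).$$

Letting $\varepsilon\to0$ yields a contradiction for small $h$. ∎

### 5.2 Saddle case

**Proposition 5.2.** *Let $a\in K$ be an equilibrium whose Hessian has a negative eigenvalue. For all small $h$, no $C^2$ exact shadow field on $K$ is real analytic near every equilibrium $b\in K$ with $E(b)<E(a)$.*

*Proof.* The smallest eigenvalue $\mu_-<0$ of the Hessian produces the eigenvalue

$$\alpha_0=-\gamma/2+\sqrt{\gamma^2/4-\mu_-}>0$$

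of $DX(a)$. It has the largest real part in the spectrum, and it is simple on the corresponding invariant plane. Thus $D\phi_h(a)$ has a real eigenvalue $\lambda=1+h\alpha_0+O(h^2)$ with a real eigenvector $\mathbf u$, and its spectral radius is less than $\lambda^{3/2}$. Write $\lambda=e^{\alpha h}$.

Theorem 3.2 gives a curve $\psi$, real on the real axis, with $\phi_h(\psi(\zeta))=\psi(\lambda\zeta)$. This relation extends $\psi$ to a nonconstant entire function. By Lemma 3.4, $\psi(\mathbb R)\subset\mathcal N$.

Let $Y$ be a $C^2$ exact shadow field. We claim that

$$\varphi_t^Y(\psi(\zeta))=\psi(e^{\alpha t}\zeta)\qquad(\zeta>0,\ t\ge0).\tag{5.6}$$

First let $\zeta$ be small and $0\le t\le h$. The sequences $\varphi_t^Y(\psi(\lambda^{-\ell}\zeta))$ and $\psi(e^{\alpha t}\lambda^{-\ell}\zeta)$ are backward orbits of $\phi_h$. By (3.2), $DY(a)\mathbf u=\alpha\mathbf u$, so they differ by $O(\lambda^{-2\ell})$. In a suitable norm, $\phi_h$ has Lipschitz constant at most $\lambda^{3/2}$ near $a$. Applying it $\ell$ times and letting $\ell\to\infty$ proves (5.6) in this range. Iterating $\varphi_h^Y=\phi_h$ proves it in general.

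The orbit $\psi(\lambda^\ell)$ has a subsequence $\psi(\zeta_j)$, with $\zeta_j\to\infty$, converging to an equilibrium $b$. The orbit tends to $a$ as $\ell\to-\infty$ and is not constant, so Lemma 3.4 gives $E(b)<E(a)$.

Suppose that $Y$ is analytic near $b$. Since $Y(b)=0$, for large $j$ the solution through $\psi(\zeta_j)$ is holomorphic on $|t|<2\pi/\alpha$ and stays within distance one of $b$. By (5.6), this solution is $\psi(e^{\alpha t}\zeta_j)$. Taking $t$ imaginary, we find that $|\psi-b|\le1$ on the circles $|\zeta|=\zeta_j$. The maximum principle and Liouville's theorem make $\psi$ constant, a contradiction. ∎

### 5.3 The characterization

*Proof of Theorem 2.2.* Assume (ii). Raising $E_0$ slightly gives a larger well with the same critical points. Let $U$ be the interior of its phase space. By Lemma 3.3 and LaSalle's invariance principle, Theorem 4.1 applies. It gives (i), the estimates and the Hamiltonian, without requiring $f$ to be entire or the method to be explicit. Uniqueness near $S$ extends to $K$ by analyticity.

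Assume that (ii) fails. By Lemma 3.3, some critical point in $D$ is not a Morse–Bott minimum. Either Proposition 5.1 or Proposition 5.2 applies to it, so (i) fails for all small $h$.

Finally, suppose that all critical points are nondegenerate and that (ii) fails. Among those whose Hessian has a negative eigenvalue, choose one with the lowest value of $f$. The finitely many critical points below it are nondegenerate minima. By part 2 of Theorem 4.1, any $C^\infty$ exact shadow field is analytic near each of them. This contradicts Proposition 5.2. ∎

Some consequences are worth recording.

- Under the PL inequality, a presymplectic integrator is the time-$h$ map of the characteristic flow of $dp\wedge dq-d\tilde H\wedge dt$. It therefore preserves this presymplectic form exactly.
- Convexity is neither necessary nor sufficient. For $f=(|q|^2-1)^2$ with $n\ge2$, an exact shadow Hamiltonian exists on the annular wells $0<E_0<1$. It does not exist for $E_0>1$.
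- On a landscape with several nondegenerate minima, Theorem 4.1 gives exact shadow fields on compact parts of each basin. They cannot be joined into a smooth exact shadow field on a well containing a saddle.
- Symplecticity was used only in Step 6. Nesterov's method and explicit Runge–Kutta methods are exact flows under the same condition, although these flows need not be Hamiltonian.

## 6 Summing the shadow series

### 6.1 Divergence

We need a standard consequence of the theory of subharmonic functions.

**Lemma 6.1.** *Let $\Omega\subset\mathbb C^k$ be open and connected, and let $F(u,t)$ be holomorphic near $\Omega\times\{0\}$. If $F(u,\cdot)$ extends to an entire function for all $u$ in a nonempty open set, it does so for all $u\in\Omega$.*

*Proof.* Write $F=\sum_jF_j(u)t^j$. The functions $j^{-1}\log|F_j|$ are subharmonic and locally uniformly bounded above. Such a sequence either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ [23, Theorem 4.1.9]. The second alternative is impossible, since the sequence tends to $-\infty$ on an open set. ∎

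*Proof of Theorem 2.3(a).* Let $m=\deg f$. Give $x$ weight $1$ and $h$ weight $2-m$. Every monomial of $\phi_h$ has weight at most one, and by (2.5) so does every monomial of $h^{j+1}X_j$. Hence

$$\deg X_j\le1+(j+1)(m-2).$$

If the claim fails, then $|X_j|\le C^{j+1}$ on a bounded set $G\subset\mathbb R^{2n}$ of positive measure. For any complex ball $B$, the Remez inequality [24] and Bernstein's growth estimate give a constant $C'$ such that

$$\sup_B|P|\le C'^{\,\deg P}\sup_G|P|$$

for all polynomials $P$. This use of degree bounds follows Pérez-Marco [25]. The series therefore converges, for $x$ near $a$ and small complex $h$, to a holomorphic field $Y_h$. It satisfies $Y_h(a)=0$ and $\varphi_h^{Y_h}=\phi_h$.

Since $DX(a)$ is Hurwitz, there is $\theta\in(0,\pi/2)$ such that trajectories of $Y_h$ starting near $a$ are holomorphic on the sector $|\arg t|<\theta$ and stay near $a$. Take $h$ with $|\arg(-h)|<\theta$. For any $t\in\mathbb C$, the point $t-\ell h$ lies in this sector for large $\ell$. The formula

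$$x(t)=\phi_h^\ell\big(x(t-\ell h)\big)$$

then extends the trajectory to an entire function.

By Lemma 6.1 in the variables $(h,x)$, the same conclusion holds at $h=0$. Applying the lemma again on $\mathbb C^{2n}$, we see that all solutions of (2.2) are entire.

Now substitute $q=\varepsilon^{-2}\bar q$ and $t=\varepsilon^{m-2}s$ to get

$$\bar q''+\gamma\varepsilon^{m-2}\bar q'+\varepsilon^{2m-2}\nabla f(\varepsilon^{-2}\bar q)=0.$$

This equation is polynomial in $\varepsilon$, and its solutions are entire for $\varepsilon\ne0$. By the lemma they are entire for $\varepsilon=0$, where the equation becomes $\bar q''=-\nabla f_m(\bar q)$ with $f_m$ the top-degree part of $f$.

However, let $u$ maximize $|f_m|$ on the real unit sphere. Then $\bar q=c\,(1-s)^{-2/(m-2)}u$ is a solution for a suitable complex $c\ne0$, and it is not entire. ∎

### 6.2 The role of critical damping

Borel summation requires the construction of Section 4 for almost imaginary step sizes. Such steps still contract when the spectrum of $DX(a)$ is real.

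*Proof of Theorem 2.3(b).* For $\gamma>2\sqrt{L^\star}$, the matrix $DX(a)$ is diagonalizable with negative eigenvalues $-\gamma/2\pm\sqrt{\gamma^2/4-\mu_j}$.

A resonance $\Lambda=\sum_im_i\Lambda_i$, with nonnegative integers $m_i$ and $\sum_im_i\ge2$, cannot hold identically in $\gamma$. Indeed, after analytic continuation to small positive $\gamma$, all eigenvalues have real part $-\gamma/2$. So there are no resonances outside a countable set of $\gamma$.

By Poincaré's linearization theorem [26], a holomorphic field with nonresonant negative eigenvalues is holomorphically conjugate to its linear part. We may thus choose coordinates $\xi$ near $a$ in which $X=\mathsf A\xi$, with $\mathsf A$ diagonal and negative. On a small ball,

$$\phi_h(\xi)=e^{h\mathsf A}\xi+O(|h|^2|\xi|),\qquad D\phi_h=e^{h\mathsf A}+O(|h|^2).$$

The condition $\operatorname{Re}(1/h)>\rho$ means that $|h|^2<\operatorname{Re}h/\rho$. For large $\rho$ the ball is therefore invariant, and in the original coordinates

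$$|x_\ell-a|\le Ce^{-\kappa\ell\operatorname{Re}h},\qquad\|[D\phi_h^\ell(x)]^{-1}\|\le Ce^{L\ell\operatorname{Re}h},$$

for some $\kappa,L>0$.

These are the only dynamical estimates used in Steps 2 and 3 of Theorem 4.1. Choose $N$ large enough both here and there. Then (4.4) converges to a field holomorphic in $(h,x)$, equal to the exact shadow field for small real $h$. Summing the geometric series now gives

$$|Y-Z_k|\le C\delta_k\frac{|h|}{\operatorname{Re}h}\le\frac{C\delta_k}{|h|}\qquad\Big(1\le k\le\frac1{3C_0|h|}\Big).$$

If $k+1$ lies in this range, apply the estimate with $k+1$ and add $|h^kX_k|$ to obtain (2.7). For larger $k$, the product $k|h|$ is bounded below by a positive constant. Then (2.7) follows, with a larger $C$, from the boundedness of $Y$ and the first estimate in (3.3). ∎

*Proof of Theorem 2.3(c).* Suppose that $Y(h,x)$ satisfies (2.7). Shrink $B$ and increase $\rho$ if necessary. Taking $k$ to be a small multiple of $1/|h|$ in (2.7) and (3.3), we find that $Y(h,a)$ and $\varphi_h^Y-\phi_h$ are $O(e^{-c/|h|})$. Both vanish by the uniqueness in the Nevanlinna–Sokal theorem. In particular $hDY(a)=\log D\phi_h(a)$.

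On the invariant plane associated with $L^\star$, the matrix $h^{-1}\log D\phi_h(a)$ has a simple eigenvalue $\Lambda(h)$, holomorphic at $h=0$, with

$$\Lambda(0)=-\gamma/2+i\sqrt{L^\star-\gamma^2/4}.$$

For large integers $\ell$, solve $h\Lambda(h)=2\pi i/\ell$ near $h=0$. The solution satisfies

$$\operatorname{Re}(1/h)=\frac{\ell\,\operatorname{Im}\Lambda(h)}{2\pi}>\rho.$$

No multiple $j\Lambda(h)$ with $j\ge2$ is an eigenvalue of $DY(a)$, since its imaginary part is too large. Theorem 3.2 therefore gives an invariant curve on which $\phi_h$ acts by $\zeta\mapsto e^{2\pi i/\ell}\zeta$. Hence $\phi_h^\ell$ has infinitely many complex fixed points.

On the other hand, the hypothesis on $f$ gives $|\nabla f(q)|\ge c|q|^{m-1}$ for large $q\in\mathbb C^n$, where $m=\deg f\geq3$. On a periodic orbit, consider an index at which $|q|$ is largest. There (2.4) gives $|\nabla f(q)|\le C_h|q|$, so $|q|$ is bounded independently of the orbit. The velocities are polynomial functions of consecutive positions, and are bounded as well.

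The fixed points of $\phi_h^\ell$ thus form a bounded algebraic subset of $\mathbb C^{2n}$. Such a set is finite, a contradiction. ∎

## 7 Discussion

We have determined when the shadow Hamiltonian of an explicit presymplectic integrator is an actual function. For entire objectives and small step sizes, this happens exactly under the PL inequality; see Theorem 2.2. In that case formula (4.4) computes the shadow field from a numerical orbit, its derivative, and a finite jet at its limit. Any positive damping suffices for existence, whereas critical damping governs whether the formal series can be Borel summed; see Theorem 2.3.

Several questions remain. First, our obstructions use that the integrator is an entire map. We have not proved them for implicit methods or for general real analytic objectives. Second, we have not decided whether a $C^\infty$ exact shadow field can exist at a degenerate minimum, nor whether the series is Borel summable at the critical and resonant values of $\gamma$. Third, our constants depend on $\gamma$, and it would be useful to know how small the step size must be as $\gamma\to0$. Finally, for vanishing damping such as Nesterov's, the shadow series itself depends on time. One must then specify which time dependence is allowed in its sum before the same questions can be posed.
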